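# A Sparsity Ceiling for Variable Selection with Right Censored Length-biased Data

Claude

*Autonomous unpublished manuscript*

*Abstract:* Length-biased sampling distorts the covariates as well as the lifetimes. We show that this limits the number of variables that any method can be guaranteed to select under the accelerated failure time model, whatever the signal strength. Suppose that the errors are sub-Gaussian and independent of $p\ge 2s$ bounded covariates, whose covariance matrix in the target population is bounded below. If its $s$-sparse eigenvalues are bounded above, the minimax sample size for selecting $s$ variables, at the most favorable signal strength, has exact order $s^2\log p/\log^2\min(s,\log p)$. An unbiased, uncensored sample needs only $s$ times logarithmic factors. We also treat covariates whose sparse linear combinations have tails $e^{-\Psi(t)}$, with $\Psi$ concave and $t^2e^{-\Psi(t)}\to0$. For coefficients of size $b\le s^{-1/2}$, the minimax sample size then has order $\{1+e^{sb-\Psi(\sqrt s)}\}b^{-2}\log p$. Its minimum over all $b>0$ has order $s^2\log p/\Psi(\sqrt s)^2$ and is attained in polynomial time. The lower bounds hold with a known covariate distribution and no censoring. The upper bounds hold under any censoring.

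*Key words and phrases:* Accelerated failure time model; Covariate bias; Length-biased data; Minimax lower bound; Support recovery.

## 1. Introduction

A prevalent cohort study enrolls people who already have a condition on the day of examination. When onsets occur at a constant rate, the chance of enrollment is proportional to the lifetime, and the data are length-biased. Vardi (1982) studied nonparametric estimation from such data. Shen et al. (2009) derived estimating equations for the accelerated failure time (AFT) model with right censoring.

Covariate values that predict long survival are also overrepresented in the cohort (Bergeron et al., 2008). Under the AFT model, the sampled covariate distribution is an exponential tilt of the target distribution. Van Es et al. (2006), Mandel and Ritov (2010), Chan (2013) and Roy et al. (2019) examined what this implies for estimation and efficiency in fixed dimension.

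Variable selection in high dimensions was taken up by He, Zhou and Zou (2020), who penalized the equations of Shen et al. (2009). Consider $s$ active variables of size $b$ among $p$ candidates. When their bounds on the weights and on the sampled design are treated as constants, their theorem asks for a sample size of order $s\log p/b^2$. In ordinary linear regression, order $\log p/b^2$ is necessary (Wainwright, 2009), and multi-stage convex relaxation attains it under sparse eigenvalue conditions (Zhang, 2013). Moreover, an unbiased sample inherits restricted eigenvalues from its population once its size exceeds $s$ times logarithmic factors (Rudelson and Zhou, 2013; Lecué and Mendelson, 2017).

These results suggest that strong enough signals can be selected from a prevalent cohort of size nearly linear in $s$. However, the sampled design depends on the coefficients, so its constants cannot be held fixed while the signal grows. We know of no earlier work that determines what can be guaranteed from assumptions on the target population.

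Our first contribution is a lower bound that holds at every signal strength. Weak signals are lost in noise, while strong signals can make a rare, uninformative subgroup fill the cohort. Unless the sample size is nearly quadratic in $s$, these two ranges can cover all signal strengths. This happens even for bounded, exactly uncorrelated covariates.

Our second contribution is the exact order of the minimax sample size, at the best signal strength, for several classes of bounded covariates. Under the usual eigenvalue conditions, a second mechanism matters: the loss of a rare, short-lived subgroup. Under a tail condition with exponent $\Psi$, the requirement $s\log p/b^2$ can be reduced by a factor of $s$ for $b\le\Psi(\sqrt s)/s$, and no further. Between that point and $b=s^{-1/2}$, an additional factor exponential in $sb$ is unavoidable.

Section 2 sets out the model. Section 3 gives the procedure used for the upper bounds, and Section 4 its weights and tuning. Section 5 states the results, Section 6 gives examples, and Section 7 discusses their scope. All proofs are in the Supplementary Materials at the end.

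## 2. Notation and Model

### 2.1 Length-biased data

Let $\tilde T$ and $X\in\mathbb R^p$ be the lifetime and covariates in the target population. Under stationarity, the law of a sampled pair $(X,T)$ is that of $(X,\tilde T)$ reweighted by $\tilde T/E\tilde T$. The backward recurrence time is $A=UT$, where $U$ is uniform on $(0,1)$ and independent of $(X,T)$.

With residual censoring time $C$, we observe $n$ independent copies of $(X,A,Y,\delta)$, where $Y=\min(T,A+C)$ and $\delta=I(T\le A+C)$. The conditional law of $C\in[0,\infty]$ given $(X,A,T)$ is arbitrary, but does not vary with the parameters. No constant below depends on it.

### 2.2 Accelerated failure time models

We assume that
$$\log\tilde T=\beta_0+X^T\beta+\epsilon,\qquad X\sim P,\tag{2.1}$$
with $\epsilon$ independent of $X$. The goal is to recover $S=\{j:\beta_j\ne0\}$.

The sampling weight factorizes as $e^{\beta_0}e^{X^T\beta}e^\epsilon$. Hence the sampled covariates have law
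$$Q_\beta(dx)=e^{x^T\beta}P(dx)/E_Pe^{X^T\beta}.\tag{2.2}$$
They are independent of the sampled error $\epsilon^*$, whose law is that of $\epsilon$ reweighted by $e^\epsilon/Ee^\epsilon$. Consequently,
$$\log A=a_0+X^T\beta+\xi,\tag{2.3}$$
where $a_0$ is a constant and $\xi$ is the centered version of $\epsilon^*+\log U$. This invariance is known (Yamaguchi, 2003; Keiding et al., 2011). The response in (2.3) is never censored.

Throughout, $p\ge2s\ge4$, $L=\log p$, $e_j$ is the $j$th coordinate vector, and $\mathbf 1$ is the vector of ones.

## 3. Methodology

### 3.1 A weighted loss

For a probability vector $w=(w_1,\dots,w_n)$, put
$$\check X_i=X_i-\sum_lw_lX_l,\qquad \hat\Sigma_w=\sum_iw_i\check X_i\check X_i^T,\qquad \ell(\theta)=\frac12\sum_iw_i(\log A_i-\check X_i^T\theta)^2 .$$
We let $w$ depend on the covariates only. By (2.3), the equation $\nabla\ell(\beta)=0$ is then conditionally unbiased. The weights serve to undo the tilt (2.2).

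### 3.2 Multi-stage penalization

We use the capped-$\ell_1$ iteration analyzed by Zhang (2013). Given a signal level $b$, start from $G_0=\emptyset$ and compute
$$\hat\beta^{(k)}\in\arg\min_\theta\Big\{\ell(\theta)+\lambda\sum_{j\notin G_{k-1}}|\theta_j|\Big\},\qquad G_k=\{j:|\hat\beta_j^{(k)}|>b/4\}.\tag{3.1}$$
The selected set is $\hat S=G_k$ with $k=\lfloor\log_4s\rfloor+1$.

## 4. Implementation

### 4.1 Choice of weights

Let $\mathcal V=\{v:\|v\|_2=1,\ \|v\|_1\le5\sqrt s\}$. Call $w$ *$(\phi,m)$-admissible* if
$$v^T\hat\Sigma_wv\ge\phi\quad\text{for all }v\in\mathcal V,\tag{4.1}$$
$$\sum_i(w_i-1/m)_+^2\le\frac{L}{m(s+L)}.\tag{4.2}$$
Here $m$ acts as an effective sample size, and (4.2) lets a few subjects carry large weights.

We consider two choices. With *uniform weights* $w_i=1/n$, the procedure solves $O(\log s)$ convex quadratic programs. With *searched weights*, $w$ is the admissible vector of smallest Euclidean norm, or the uniform vector if none is admissible. The admissible set is compact and convex, because $v^T\hat\Sigma_wv=\min_a\sum_iw_i(a+v^TX_i)^2$ is continuous and concave in $w$. We do not claim that this search is computationally efficient.

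### 4.2 Tuning parameters

We take
$$\lambda=\phi b/16,\qquad m=K_\phi(b^{-2}+s)L.\tag{4.3}$$
The constants $\phi$ and $K_\phi$ are specified in the proofs. They depend only on the fixed quantities $\sigma,\kappa,\Psi$ introduced next.

## 5. Theoretical properties

Fix $\sigma>0$ and $\kappa\in(0,1/30]$. Fix a nondecreasing concave function $\Psi$ on $[0,\infty)$ such that $0\le\Psi(t)\le t$ and $t^2e^{-\Psi(t)}\to0$ as $t\to\infty$. The following conditions all concern the target population.

(A) $Ee^{t\epsilon}\le e^{\sigma^2t^2/2}$ for all real $t$.

(B) $|S|\le s$, $\|\beta\|_2\le b\sqrt s$, and $|\beta_j|\ge b/2$ for $j\in S$.

(C) $\|X-EX\|_\infty\le1$ and $\mathrm{Cov}(X)\succeq\kappa I$.

(D) $\mathrm{Var}(v^TX)\le1$ for every $s$-sparse unit vector $v$.

(E) $E\exp\{\Psi(|v^T(X-EX)|)\}\le3$ for every $s$-sparse unit vector $v$.

Let $\mathcal P_0$ be the class of laws satisfying (C). Let $\mathcal P_2$ and $\mathcal P_\Psi$ be its subclasses satisfying (D) and (E), respectively.

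Define $n^*(b,\mathcal P)$ as the smallest $n$ for which some selector equals $S$ with probability at least $3/4$, for all $P\in\mathcal P$, all $\beta_0$, and all errors and coefficients satisfying (A) and (B). Selectors may use $s$, $b$ and the class. Positive constants $c,K$, and those implicit in $\asymp$, depend only on $\sigma,\kappa,\Psi$ and may change from line to line.

Our first result concerns a single known covariate law. All coefficients are revealed except for the location of the smallest one.

**Theorem 1.** *Let $\nu$ be an exchangeable law on $[-1/2,1/2]^p$, let $0<\pi\le1/2$, and put*
$$P=(1-\pi)\nu+\pi\,\mathrm{Unif}\{-\mathbf 1,\mathbf 1\}.\tag{5.1}$$
*Let $\beta_0=0$, $\epsilon\sim N(0,\sigma^2)$ and $b>0$. Let $\gamma$ have $s-1$ nonzero entries, each at least $b$, and put $\beta^j=\gamma+be_j$ for $j\notin\mathrm{supp}(\gamma)$. If a selector is correct with probability at least $3/4$ under every $\beta^j$, then*
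$$n\ge c\,\frac{\log p}{b^2}\Big(1+\frac{\pi e^{\|\beta^j\|_1}}{E_\nu e^{X^T\beta^j}}\Big).\tag{5.2}$$
*In particular, whatever $b$ and $\gamma$ are,*
$$n\ge c\,\frac{s^2\log p}{\log^2(1/\pi)}.\tag{5.3}$$

Under the tail condition, no population is harder than this one by more than a constant factor.

**Theorem 2.** *(a) For $0<b\le s^{-1/2}$,*
$$n^*(b,\mathcal P_\Psi)\asymp\big\{1+e^{sb-\Psi(\sqrt s)}\big\}\frac{\log p}{b^2}.$$

*(b) Suppose that (A), (B), (C) and (E) hold, $sb\le\Psi(\sqrt s)$, and $n\ge K\log p/b^2$. Then (3.1) with uniform weights gives $\hat S=S$ with probability at least $1-2p^{-5}$.*

*(c) We have*
$$\inf_{b>0}n^*(b,\mathcal P_\Psi)\asymp\frac{s^2\log p}{\Psi(\sqrt s)^2}.$$

Condition (D) is the boundary case excluded by $t^2e^{-\Psi(t)}\to0$. Substituting $\Psi(\sqrt s)=\log s$ in Theorem 2 does not in general give the right answer for it.

**Theorem 3.** *(a) For $0<sb\le\frac12\log s$,*
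$$n^*(b,\mathcal P_2)\asymp\frac{\log p+e^{sb}}{b^2}.$$

*(b) We have*
$$\inf_{b>0}n^*(b,\mathcal P_2)\asymp\frac{s^2\log p}{\log^2\min(s,\log p)}.$$

*(c) We have $\inf_{b>0}n^*(b,\mathcal P_0)\asymp s^2\log p$. Uniform weights attain this order at $b=1/s$.*

The next bound confirms that the sampling scheme is responsible for these orders. It is of a known type (Zhang, 2013; Rudelson and Zhou, 2013), and we include it for comparison.

**Proposition 1.** *Suppose instead that we observe $n$ independent copies of $(X,\tilde T)$. Under (A) and (B), selection succeeds with probability at least $1-2p^{-5}$ over $\mathcal P_0$ if $n\ge K(b^{-2}+s\log^2s)\log p$, and over $\mathcal P_\Psi$ if $n\ge K(b^{-2}+s)\log p$.*

**Remark 1.** Theorem 2(a) gives a maximal signal strength as well as a minimal one. Within the range $b\le s^{-1/2}$, selection over $\mathcal P_\Psi$ requires both $b\ge c\sqrt{L/n}$ and
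$$sb\le\Psi(\sqrt s)+\log(nb^2/L)+K.$$

**Remark 2.** These results do not contradict the theorem of He, Zhou and Zou (2020), whose weight and eigenvalue conditions concern the sampled data. They show that a guarantee of order $s\log p/b^2$, valid for all $b\le s^{-1/2}$, cannot follow from (A)–(D) for any method.

## 6. Examples

**Example 1.** Taking $\Psi(t)=q\log(1+t/q)$ with $q>2$ imposes a $q$th moment bound. Taking $\Psi(t)=\min(t,t^\alpha)$ with $0<\alpha\le1$ imposes a stretched exponential tail. Table 1 lists the resulting sample sizes. For every $\alpha<1$, length bias costs a power of $s$, although moments of every order are bounded uniformly in $s$ and $p$.

Table 1: Minimax sample size at the most favorable signal strength, under (A)–(C)

| Further condition | Length-biased (exact order) | Unbiased, uncensored (upper bound) |
|---|---|---|
| None | $s^2\log p$ | $s\log^2s\,\log p$ |
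| Sparse eigenvalues, (D) | $s^2\log p/\log^2\min(s,\log p)$ | $s\log^2s\,\log p$ |
| Moment of order $q>2$ | $s^2\log p/\log^2s$ | $s\log p$ |
| Tail $\exp(-t^\alpha)$, $0<\alpha\le1$ | $s^{2-\alpha}\log p$ | $s\log p$ |

**Example 2.** Let $p=2s$, and let $\nu$ be uniform on the vectors in $\{\pm1/2\}^p$ that sum to zero. Distinct coordinates have covariance $-1/\{4(p-1)\}$ under $\nu$. With $\pi=1/(4p-3)$, the covariance matrix of (5.1) is therefore a multiple of the identity. By (5.3), any method needs at least $cp^2/\log p$ length-biased observations, whatever the signal strength. By Proposition 1, $Kp\log^3p$ unbiased observations suffice at $b=s^{-1/2}$.

## 7. Discussion

For bounded, well-conditioned covariates, a prevalent cohort of size $n$ guarantees the selection of only about $\sqrt n$ variables, up to logarithmic factors. Complete follow-up does not change this order, and neither does knowledge of the covariate law.

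These are worst-case statements. The hard populations contain rare, homogeneous subgroups with extreme lifetimes. Independent covariates, for instance, remain independent after the tilt (2.2) and cannot reproduce our constructions.

Two questions remain open. We determine the whole curve $b\mapsto n^*(b,\mathcal P)$ only on the ranges in Theorems 2(a) and 3(a). We also do not know whether the bounds that use searched weights can be attained in polynomial time.

## Supplementary Materials

### S1. Lower bounds

Take $\beta_0=0$ and $\epsilon\sim N(0,\sigma^2)$, so that $\epsilon^*\sim N(\sigma^2,\sigma^2)$. The observation is generated from $(X,T)$ by a kernel free of $\beta$. For a fixed $P$, the Kullback–Leibler divergence between single observations therefore satisfies
$$D(\beta,\beta')\le \mathrm{KL}(Q_\beta,Q_{\beta'})+\frac1{2\sigma^2}E_{Q_\beta}\{X^T(\beta-\beta')\}^2.\tag{S.1}$$

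**Proof of Theorem 1.** Put $B=\|\beta^j\|_1$ and $Z_\nu=E_\nu e^{X^T\beta^j}$. By exchangeability, neither depends on $j$. Let $\nu_j$ be the tilt of $\nu$ by $e^{x^T\beta^j}$. Then
$$Q_{\beta^j}=\rho\nu_j+(1-\rho)\nu^*,\qquad \frac1\rho=1+\frac{\pi\cosh B}{(1-\pi)Z_\nu}\ge1+\frac{\pi e^B}{2Z_\nu},$$
where $\nu^*$ is supported on $\{\pm\mathbf 1\}$ and does not depend on $j$.

The function $h(x)=x^T(\beta^j-\beta^k)=b(x_j-x_k)$ vanishes at $\pm\mathbf 1$. On the support of $\nu$, it lies in $[-b,b]$ and equals $\log(d\nu_j/d\nu_k)$. Hoeffding's lemma gives
$$0=\log E_{\nu_j}e^{-h}\le-E_{\nu_j}h+b^2/2,$$
so $\mathrm{KL}(\nu_j,\nu_k)\le b^2/2$. The two mixture components have disjoint supports. Hence (S.1) gives
$$D(\beta^j,\beta^k)\le\rho b^2(1+\sigma^{-2})/2.$$

There are $N=p-s+1\ge\max(3,p/2)$ hypotheses, with distinct supports. By Fano's inequality,
$$n\max_{j,k}D(\beta^j,\beta^k)\ge\tfrac34\log N-\log2\ge cL.$$
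This proves (5.2).

For (5.3), put $\Lambda=\log(1/\pi)\ge\log2$. Since $Z_\nu\le e^{B/2}$ and $B\ge sb$, we obtain
$$n\ge c\,s^2L\,B^{-2}(1+e^{B/2-\Lambda}).\tag{S.2}$$
If $B\le4\Lambda$, then $B^{-2}\ge1/(16\Lambda^2)$. Otherwise $B^{-2}e^{B/2-\Lambda}\ge B^{-2}e^{B/4}\ge e^2/64\ge c/\Lambda^2$. ∎

In the second construction, one direction of the design varies only in a short-lived subgroup.

**Lemma 1.** *For $0<b\le s^{-1/2}$, we have $n^*(b,\mathcal P_2)\ge c\,e^{sb}/b^2$.*

**Proof.** Put $d=s-1$ and $f=d^{-1/2}(e_1+\dots+e_d)$. Let $R_1,\dots,R_p$ be independent and uniform on $\{\pm1/4\}$, and let $\bar R$ be the mean of the first $d$. Let $\nu$ be the law of the vector with coordinates
$$X_j=R_j-\bar R+R_s/\sqrt d\quad(j\le d),\qquad X_s=-R_s,\qquad X_j=R_j\quad(j>s).$$
Under $\nu$, we have $EX=0$, $\|X\|_\infty\le3/4$ and $(f+e_s)^TX=0$. Let $P$ give mass $\pi=1/(4d)$ to the point $x^*=-\sqrt d\,f$ and mass $1-\pi$ to $\nu$.

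We first check that $P\in\mathcal P_2$. Its mean is $\pi x^*$, so $\|X-EX\|_\infty\le1$. Write $v=xf+ye_s+v_\perp$, with $v_\perp$ orthogonal to $f$ and $e_s$. Then
$$\mathrm{Var}_P(v^TX)=\frac{1-\pi}{16}\big\{\|v_\perp\|_2^2+(x-y)^2+4x^2\big\}.$$
The form $(x-y)^2+4x^2$ has eigenvalues $3\pm\sqrt5$, and $1-\pi\ge3/4$. Thus all eigenvalues of the covariance matrix lie in $[1/30,1]$.

Now take $\beta=b\sqrt d\,f$ and $\beta'=\beta-\frac b2(f+e_s)$. Both satisfy (B), and their supports differ. The function $x^T(\beta'-\beta)$ vanishes on the support of $\nu$ and equals $h=b\sqrt d/2\le1/2$ at $x^*$. By Jensen's inequality $E_\nu e^{X^T\beta}\ge1$, so
$$q:=Q_\beta(\{x^*\})\le\frac{\pi e^{-bd}}{1-\pi}\le\frac{e^{-bd}}{3d}.$$
Also,
$$\mathrm{KL}(Q_\beta,Q_{\beta'})=\log\{1+q(e^h-1)\}-qh\le qh^2.$$
By (S.1) and $b\le1$, we have $D(\beta,\beta')\le Kqh^2\le Kb^2e^{-sb}$. A selector that succeeds with probability $3/4$ under both hypotheses forces total variation distance at least $1/2$. Pinsker's inequality then gives $nD(\beta,\beta')\ge1/2$. ∎

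### S2. The multi-stage procedure

Both $Q_\beta$ and the procedure are unaffected, apart from the shift itself, by a translation of $X$. From now on we assume $E_PX=0$, so that $\|X_i\|_\infty\le1$ and $\|\check X_i\|_\infty\le2$.

Condition (A) gives $E\epsilon=0$, hence $Ee^\epsilon\ge1$ and
$$Ee^{|\epsilon^*|/2}\le Ee^{3\epsilon/2}+Ee^{\epsilon/2}\le2e^{9\sigma^2/8}.$$
Also $Ee^{|\log U|/2}=2$. Thus $\xi$ is sub-exponential, with norm bounded in terms of $\sigma$. Bernstein's inequality (Vershynin, 2018, Theorem 2.8.2) gives, for fixed $a\in\mathbb R^n$ and $x>0$,
$$\Pr\Big\{\Big|\sum_ia_i\xi_i\Big|>K(\|a\|_2\sqrt x+\|a\|_\infty x)\Big\}\le2e^{-x}.\tag{S.3}$$

**Lemma 2.** *Assume (A)–(C) and let $0<\phi\le1$. There is a constant $K_\phi\ge1$, depending only on $\phi$ and $\sigma$, for which the following holds under (4.3). Conditionally on the covariates, if $w$ is $(\phi,m)$-admissible, then $\hat S=S$ with probability at least $0.9$. If also $\max_iw_i\le1/m$, the probability is at least $1-p^{-5}$.*

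**Proof.** Constants in this proof may depend on $\phi$. Write $\hat\Sigma=\hat\Sigma_w$ and $g=\sum_iw_i\check X_i\xi_i$, so that $\nabla\ell(\theta)=\hat\Sigma(\theta-\beta)-g$. Let $\beta^o$ minimize $\ell$ over vectors supported on $S$.

*Step 1: the oracle fit.* Define, padding with zeros,
$$u_j=\hat\Sigma_{SS}^{-1}e_j\quad(j\in S),\qquad u_j=e_j-\hat\Sigma_{SS}^{-1}\hat\Sigma_{Sj}\quad(j\notin S).$$
Then $\beta_j^o-\beta_j=u_j^Tg$ for $j\in S$, and $\nabla_j\ell(\beta^o)=-u_j^Tg$ for $j\notin S$. In the first case $u_j^T\hat\Sigma u_j\le1/\phi$, and in the second $u_j^T\hat\Sigma u_j\le\hat\Sigma_{jj}\le1$. Each $u_j$ is supported on $S\cup\{j\}$. So (4.1) gives $\|u_j\|_2\le K$ and $\|u_j\|_1\le K\sqrt s$.

Split $w_i=w_i'+w_i''$ with $w_i'=\min(w_i,1/m)$, and split $g=g'+g''$ accordingly. The coefficients $a_i=w_i'u_j^T\check X_i$ satisfy $\|a\|_2^2\le u_j^T\hat\Sigma u_j/m\le K/m$ and $\|a\|_\infty\le K\sqrt s/m$. By (S.3), a union bound and $m\ge sL$, with probability at least $1-p^{-5}$,
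$$\max_j|u_j^Tg'|\le K\sqrt{L/m}.$$

For the other part, $\max_j|u_j^Tg''|\le K(\|g_S''\|_2+\|g''\|_\infty)$. A variance calculation gives $E\|g''_S\|_2\le K\sqrt s\|w''\|_2$. Symmetrization and the maximal inequality for Rademacher sums give
$$E\|g''\|_\infty\le K\sqrt L\,E\Big(\sum_iw_i''^2\xi_i^2\Big)^{1/2}\le K\sqrt L\|w''\|_2.$$
By (4.2) and Markov's inequality, $\max_j|u_j^Tg''|\le K\sqrt{L/m}$ with probability at least $0.95$. If $\max_iw_i\le1/m$, then $g''=0$.

For large $K_\phi$ we conclude, with the stated probabilities, that
$$\|\beta^o-\beta\|_\infty\le b/8,\qquad\|\nabla\ell(\beta^o)\|_\infty\le\lambda/2.\tag{S.4}$$

*Step 2: contraction.* This step follows the argument of Zhang (2013). Assume (S.4). Put $G=G_{k-1}$, $J=G\triangle S$ and $\Delta=\hat\beta^{(k)}-\beta^o$, and suppose that $|J|\le s$. Multiply the optimality condition for (3.1) by $\Delta$. Using $\nabla_S\ell(\beta^o)=0$ and (S.4), we get
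$$0\le\Delta^T\hat\Sigma\Delta\le\lambda\|\Delta_J\|_1-\frac\lambda2\|\Delta_{(S\cup G)^c}\|_1.$$
It follows that $\|\Delta\|_1\le3\|\Delta_{S\cup G}\|_1\le5\sqrt s\|\Delta\|_2$. Then (4.1) gives
$$\|\Delta\|_2\le\lambda\sqrt{|J|}/\phi=b\sqrt{|J|}/16.$$
Since $|\beta_j^o|\ge3b/8$ on $S$, every $j\in G_k\triangle S$ has $|\Delta_j|\ge b/8$. Therefore $|G_k\triangle S|\le|J|/4$. Induction from $|G_0\triangle S|\le s$ gives $G_k=S$ for $k>\log_4s$. ∎

### S3. Existence of admissible weights

The next lemma is a weighted, one-sided form of the restricted isometry bound for bounded systems. Its proof applies Maurey's empirical method at several scales, an idea used by Haviv and Regev (2017). We write $E_n$ for a sample average.

**Lemma 3.** *Let $(\omega_i,z_i)$ be independent copies of $(\omega,z)$, where $z\in[-1,1]^{p+1}$, $0\le\omega\le M$ and $E\omega\le1\le M$. Let $k\ge1$, $R\ge2$ and $0<\eta<1$. If $n\ge K_\eta MkL\log^2R$, then with probability at least $1-p^{-5}$ we have $|E_n\omega-E\omega|\le1/4$ and*
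$$E_n\{\omega(u^Tz)^2\}\ge\tfrac1{96}E[\omega\min\{(u^Tz)^2,R^2\}]-\eta\quad\text{whenever }\|u\|_1\le\sqrt k.$$

**Proof.** By Bernstein's inequality, the first assertion fails with probability at most $p^{-5}/2$. Since $|u^Tz|\le\sqrt k$, we may assume $R\le2\sqrt k$.

Put $\tau=\sqrt{\eta/10}$ and $\zeta=\tau^2/R^2$. Let $\mathcal T$ be the set of numbers $R2^{-l}$, $l=0,1,\dots$, that are at least $\tau$. Then $|\mathcal T|\le K_\eta\log R$. For every real $y$,
$$\sum_{t\in\mathcal T}t^2I(|y|\ge t)\le\tfrac43y^2,\qquad\sum_{t\in\mathcal T}t^2I(|y|\ge3t)\ge\tfrac1{36}\min(y^2,R^2)-\tau^2.\tag{S.5}$$
For the second inequality, put $y'=\min(|y|,R)$. If $y'\ge6\tau$, then $\mathcal T$ meets $(y'/6,y'/3]$. Otherwise the right side is negative.

Fix $t\in\mathcal T$ and put $d_t=\lceil2kt^{-2}\log(2/\zeta)\rceil$. Given $u$, let $\tilde u$ be the average of $d_t$ independent random vectors with mean $u$ and values in $\{0,\pm\sqrt k\,e_j\}$. For fixed $z$, Hoeffding's inequality gives $\Pr_{\tilde u}\{|(\tilde u-u)^Tz|>t\}\le\zeta$. Hence
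$$I(|u^Tz|\ge3t)-\zeta\le\Pr{}_{\tilde u}(|\tilde u^Tz|\ge2t)\le I(|u^Tz|\ge t)+\zeta.\tag{S.6}$$
The vector $\tilde u$ takes values in a set of at most $(2p+3)^{d_t}$ points that does not depend on $u$.

For a function $F$ with values in $[0,M]$, Chernoff's method and the bound $e^{-y}\le1-y+y^2/2$ for $y\ge0$ give, with probability at least $1-e^{-x}$,
$$E_nF\ge EF-\sqrt{2xM\,EF/n}\ge\tfrac12EF-Mx/n.$$
Apply this to $F=\omega I(|\tilde u^Tz|\ge2t)$ for every $t$ and every possible $\tilde u$, with
$$x=x_t=d_t\log(2p+3)+\log(2|\mathcal T|p^5).$$
The total failure probability is at most $p^{-5}/2$. Average over $\tilde u$ and use (S.6) together with $E_n\omega\le2$. For all $u$ and $t$, we obtain
$$E_n\{\omega I(|u^Tz|\ge t)\}\ge\tfrac12E\{\omega I(|u^Tz|\ge3t)\}-3\zeta-Mx_t/n.$$
Because $t^2\le4k$, we have $t^2x_t\le K_\eta kL\log R$. Multiplying by $t^2$, summing over $\mathcal T$ and using (S.5) gives
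$$\tfrac43E_n\{\omega(u^Tz)^2\}\ge\tfrac1{72}E[\omega\min\{(u^Tz)^2,R^2\}]-5\tau^2-K_\eta MkL\log^2R/n.$$
The lemma follows on enlarging the constant in the condition on $n$. ∎

For $H\ge0$, define
$$Z=E_Pe^{X^T\beta}\ge1,\qquad\omega(x)=Ze^{-x^T\beta}I(x^T\beta\ge-H),\qquad M=Ze^H.$$
Then $0\le\omega\le M$, and $E_{Q_\beta}(\omega F)=E_P\{F\,I(X^T\beta\ge-H)\}$ for every bounded $F$. Let $w_i^o=\omega(X_i)/\sum_l\omega(X_l)$. These weights depend on $\beta$. We use them only to show that the admissible set is nonempty.

**Lemma 4.** *Assume (B) and (C). There is a constant $H_0$, depending only on $\kappa$ and $\Psi$, with the following property. Suppose that either*

*(i) $H=sb$ and $n\ge KMsL\log^2s$; or*

*(ii) (E) holds, $b\le s^{-1/2}$, $H=H_0$ and $n\ge KMsL$.*

*Then, with probability at least $1-p^{-5}$, we have $w^o_i\le4\omega(X_i)/n$ for all $i$, the weights $w^o$ satisfy (4.1) with $\phi=\kappa/2000$, and the uniform weights satisfy (4.1) with $\phi=\kappa/(1600M)$.*

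**Proof.** We first show that, for a suitable $R$,
$$E_{Q_\beta}\omega\ge\tfrac12,\qquad E_{Q_\beta}[\omega\min\{(a+v^TX)^2,R^2\}]\ge\kappa/8\tag{S.7}$$
for all $v\in\mathcal V$ and $|a|\le5\sqrt s$.

In case (i), $|X^T\beta|\le\|\beta\|_1\le sb$, so the indicator in $\omega$ equals one. With $R=10\sqrt s$ the truncation has no effect, and (S.7) follows from (C).

In case (ii), sort the coordinates of $v$ by decreasing magnitude and group them in blocks of size $s$. This gives $v=\sum_l\alpha_lv_l$ with $s$-sparse unit vectors $v_l$, coefficients $\alpha_l\ge0$, and $\sum_l\alpha_l\le1+\|v\|_1/\sqrt s\le6$. By Minkowski's inequality and (E),
$$\big\|(|v^TX|-6t_0)_+\big\|_{L^2(P)}\le6\Big\{3\sup_{t\ge t_0}t^2e^{-\Psi(t)}\Big\}^{1/2}\le\sqrt\kappa/2$$
for a large enough constant $t_0\ge1$.

Let $\chi$ be the projection onto $[-6t_0,6t_0]$, and put $R=12t_0$. The last display and (C) show that $\mathrm{Var}_P\,\chi(v^TX)\ge\kappa/4$. Since $\chi$ is 1-Lipschitz,
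$$\min(|a+v^TX|,R)\ge|\chi(v^TX)-\chi(-a)|.$$
Hence $E_P\min\{(a+v^TX)^2,R^2\}\ge\kappa/4$. As $\|\beta\|_2\le1$, condition (E) gives $P(X^T\beta<-H_0)\le3e^{-\Psi(H_0)}$. Choosing $H_0$ so that this is at most $\kappa/(8R^2)$ proves (S.7).

Now apply Lemma 3 with $z=(1,X)$, $u=(a,v)$, $k=100s$ and $\eta=\kappa/1600$. The value of $a$ minimizing $E_n\{\omega(a+v^TX)^2\}$ has $|a|\le\|v\|_1\le5\sqrt s$. We obtain $1/4\le E_n\omega\le5/4$ and
$$\min_aE_n\{\omega(a+v^TX)^2\}\ge\frac\kappa{768}-\frac\kappa{1600}\ge\frac\kappa{1600}\qquad(v\in\mathcal V).$$
The assertions about $w^o$ follow on dividing by $E_n\omega$. The assertion about uniform weights follows from $\omega\le M$. ∎

### S4. Proofs of the remaining results

Put $B=sb$. Whenever we invoke Theorem 1 below, $\nu$ is uniform on $\{\pm1/2\}^p$ and all nonzero coefficients equal $b$. Then (B) holds. The law (5.1) is centered with covariance $(1-\pi)I/4+\pi\mathbf 1\mathbf 1^T\succeq I/8$, so (C) holds as well.

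**Proof of Theorem 2.** Put $\Lambda=\Psi(\sqrt s)$. The assumptions on $\Psi$ give $0<\Psi(1)\le\Lambda\le\sqrt s$.

*Lower bounds.* Take $\pi=e^{-\Lambda}/2$. For an $s$-sparse unit vector $v$,
$$E_Pe^{\Psi(|v^TX|)}\le E_\nu e^{|v^TX|}+\pi e^\Lambda\le2e^{1/8}+\tfrac12<3.$$
Thus $P\in\mathcal P_\Psi$. For $b\le s^{-1/2}$, we have $E_\nu e^{X^T\beta}\le e^{sb^2/8}\le e^{1/8}$. So (5.2) gives the lower bound in (a). The lower bound in (c) follows from (5.3).

*Upper bounds.* Let $P\in\mathcal P_\Psi$, $b\le s^{-1/2}$ and $r=\|\beta\|_2$. If $r>0$, then $W=|X^T\beta|/r$ lies in $[0,\sqrt s]$. The function $rt-\Psi(t)$ is convex, so its maximum on this interval is at an endpoint. Hence
$$Z\le Ee^{rW}\le Ee^{\Psi(W)}\max_{0\le t\le\sqrt s}e^{rt-\Psi(t)}\le3\max(1,e^{B-\Lambda}).\tag{S.8}$$
This also holds for $r=0$.

For (a), take $\phi=\kappa/2000$ and $n\ge K(1+e^{B-\Lambda})L/b^2$. Since $s\le b^{-2}$, Lemma 4(ii) applies and $m\le2K_\phi L/b^2$. On the event in that lemma, $w_i^o\le4M/n\le1/m$ for large $K$. So $w^o$ is admissible, and therefore so are the searched weights. Lemma 2 gives success with probability at least $0.9-p^{-5}>3/4$.

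For (b), the condition $B\le\Lambda$ implies $b\le s^{-1/2}$ and, by (S.8), $M\le3e^{H_0}$. By Lemma 4(ii), the uniform weights satisfy (4.1) with $\phi=\kappa/(4800e^{H_0})$, outside an event of probability $p^{-5}$. For large $K$ we have $n\ge m$, so the last assertion of Lemma 2 applies.

Taking $b=\Lambda/s$ in (b) gives the upper bound in (c). ∎

**Proof of Theorem 3.** (a) With $\pi=1/(2s)$, the law (5.1) has $\mathrm{Var}(v^TX)\le1/4+1/2$ for $s$-sparse unit vectors $v$. It therefore belongs to $\mathcal P_2$, and (5.2) gives $n^*\ge cL/b^2$. Since $B\le\frac12\log s$ implies $b\le s^{-1/2}$, Lemma 1 supplies the other term.

For the upper bound, take $\phi=\kappa/2000$, $H=B$ and $n\ge K(L+e^B)/b^2$. By (B)–(D), we have $|X^T\beta|\le B$ and $E_P(X^T\beta)^2\le B^2/s$. The function $(e^t-1-t)/t^2$ is increasing, so
$$Z\le1+e^B/s\le2,\qquad M\le2\sqrt s.$$
Since $b^{-2}\ge4s^2/\log^2s\ge cs^{3/2}\log^2s$, Lemma 4(i) applies. It remains to check (4.2) for $w^o$.

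If $X_i^T\beta\ge-1$, then $w_i^o\le8e/n\le1/m$ for large $K$. For $1\le t\le B$, log-convexity gives $e^t/t^2\le\max(e,e^B/B^2)\le2e^B/B^2$. Therefore
$$E_{Q_\beta}\{\omega^2I(X^T\beta<-1)\}=Z\,E_P\{e^{-X^T\beta}I(X^T\beta<-1)\}\le4e^B/s.$$
By Markov's inequality, outside a further event of probability at most $0.1$,
$$\sum_i(w_i^o-1/m)_+^2\le\frac{640e^B}{ns}.$$
So (4.2) holds provided that $n\ge640\,me^B(1/L+1/s)$. This is true for large $K$, because $m\le2K_\phi L/b^2$ and $e^B\le s$. By Lemma 2, the searched weights succeed with probability at least $0.8-p^{-5}>3/4$.

(b) Put $\Lambda=\log\min(s,L)\ge\log\log4>0$. The upper bound follows from (a) with $B=\Lambda/2$.

If $s\le L$, the lower bound is (5.3) with $\pi=1/(2s)$. If $L<s$, there are three cases.

- If $B\le2\Lambda$, then (5.2) gives $n^*\ge cs^2L/\Lambda^2$.
- If $2\Lambda<B\le\sqrt s$, then Lemma 1 gives $n^*\ge cs^2e^B/B^2\ge cs^2L\,e^{B/2}/B^2\ge cs^2L$.
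- If $B>\sqrt s$, then (S.2) with $\pi=1/(2s)$ gives $n^*\ge cs^2L\,e^{B/2}/B^4\ge cs^2L$.

In each case $n^*\ge cs^2L/\Lambda^2$.

(c) The lower bound is (5.3) with $\pi=1/2$. For the upper bound, take $b=1/s$ and $H=1$, so that $M\le e^2$. If $n\ge Ks^2L$, Lemma 4(i) shows that the uniform weights satisfy (4.1) with $\phi=\kappa/(1600e^2)$, outside an event of probability $p^{-5}$. Also $n\ge m$, and Lemma 2 completes the proof. ∎

**Proof of Proposition 1.** The covariates now have law $P=Q_0$. Apply Lemma 4 to the zero coefficient vector, using case (i) with $H=1$ for $\mathcal P_0$ and case (ii) for $\mathcal P_\Psi$. In both cases $M$ is a constant. With probability at least $1-p^{-5}$, the uniform weights satisfy (4.1) with a constant $\phi$. Lemma 2 holds with $\log\tilde T_i$ in place of $\log A_i$, since $\epsilon$ is centered and sub-exponential. As $n\ge m$ for large $K$, the result follows. ∎
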